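\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\MI}{\mathbb I}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\title{From Local to Almost Global Tracking by Linear Feedback on Manifolds, under Reachability and Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang showed that a system on a manifold $M\subset\R^n$ tracks a reference locally and exponentially under a feedback that is linear in the Cartesian tracking error, provided that the gain stabilizes the linearization. We prove that a feedback of the same form, in the same coordinates, can track exponentially from almost every initial state. We assume that $M$ is closed in $\R^n$, that the reference and the local gain are bounded, and that every state can be steered in open loop arbitrarily close to the reference path. If $M$ is not compact, we also assume a growth bound and dissipativity of the given closed loop. The new gain is smooth, bounded and time-varying. It differs from the given one by a rank-one term during an arbitrarily small fraction of time, and it retains any rate below the local one. The exceptional initial states form a closed set of Hausdorff dimension less than $\dim M$. For accessible systems on compact manifolds this yields a necessary and sufficient condition. We apply the result to steady spins of a generic rigid body with a single torque about its major or minor axis, and to a quadcopter with signed thrust whose reference thrust direction is periodic and nonplanar.
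\end{abstract}

\section{Introduction}
When the state space $M$ of a control system lies in $\R^n$, the simplest law for tracking a reference $(x_0(t),u_0(t))$ is
\begin{equation}\label{law}
u=u_0(t)-K(t)(x-x_0(t)).
\end{equation}
It needs no chart, no error function and no controller state. The tracking theorem of Chang \cite[Section 2.3.1]{Ch18} justifies it: if $K$ stabilizes the linearization of a transversally stable extension of the system to $\R^n$, then, under a uniform regularity condition, \eqref{law} tracks exponentially on $M$. That conclusion is local. Away from the reference the closed loop may have other attractors, and one expects that a nonlinear law is needed to remove them. We show that a different choice of $K(t)$ is enough, for a bounded reference and a bounded local gain, if the reference path can be approached in open loop from every state and if either $M$ is compact or growth and dissipativity conditions hold at infinity. The system need not be fully actuated, mechanical, or affine in the control.

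The method is as follows. The reference solves the closed-loop equation for every gain. Any one other controlled trajectory can be reproduced, while it stays away from the reference, by a rank-one change of gain. Hence a ball of fixed radius, placed anywhere in a compact absorbing set, can be brought close to the reference in a fixed time. We then run the given gain long enough that the next such maneuver cannot expel the states already captured. Finitely many balls cover the absorbing set, so in every period one of them holds a fixed fraction of the mass not yet captured. Choosing that ball makes the remaining mass decay geometrically.

The embedding method has been extended to observer-based and predictive control \cite{Ch18b,ChPhCh20}. Almost global tracking is known for fully actuated mechanical systems on Lie groups \cite{MaBeDa06}, on compact manifolds under a solvability assumption \cite{NaBa19}, and on homogeneous spaces \cite{WeKu24}. Beyond this class, Malisoff, Krichman and Sontag \cite{MaKrSo06} globally stabilize asymptotically controllable systems on manifolds by discontinuous feedback, and Goebel and Teel \cite{GoTe09} give a hybrid design. Rifford \cite{Ri05} derives smooth almost global stabilizers of an equilibrium from semiconcave control-Lyapunov functions. These general constructions produce nonlinear laws, whereas here the dependence on the state is prescribed to be \eqref{law}. The closest idea comes from random dynamical systems, where local stability and the possibility of bringing pairs of points together lead to synchronization; see Newman \cite{Ne18} and the work of Baxendale discussed there. Merging states pair by pair is also classical for synchronizing automata. We borrow this principle. What we add is its realization by linear gains along an arbitrary bounded reference, with a deterministic schedule and estimates uniform in the initial time.

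Section 2 constructs the rank-one maneuvers, proves the tracking theorem and treats the two benchmark systems of \cite{Ch18}. Section 3 concludes. There are three contributions: 1.\ Theorem \ref{thm:main}, which makes the local theorem almost global under the conditions above; 2.\ Corollary \ref{cor:iff}, which characterizes almost global linear tracking for accessible systems on compact manifolds; and 3.\ Theorems \ref{thm:rigid} and \ref{thm:quad}, which give such tracking for major- and minor-axis spins of a generic rigid body with one torque, and for the quadcopter with signed thrust and a periodic nonplanar reference thrust direction.

\section{Main Results}
\subsection{Mathematical Preliminaries}
Norms of vectors and matrices are Euclidean. Let $M$ be a smooth $m$-dimensional submanifold of $\R^n$, $1\le m\le n$, without boundary and closed as a subset. Let $\vol$ be the $m$-dimensional Hausdorff measure on $M$. Consider
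\begin{equation}\label{sys}
\dot x=X(x,u),\qquad x\in M,\quad u\in\R^k,
\end{equation}
where $X:\R^n\times\R^k\to\R^n$ is smooth and $X(x,u)\in T_xM$ for $x\in M$. Every smooth system on $M$ has such an extension, and it will not matter which one is used. We write $\mathcal R(\xi)$ for the set of states reachable from $\xi\in M$ in finite time with piecewise continuous controls.

Fix a smooth bounded solution $(x_0,u_0):[0,\infty)\to M\times\R^k$ of \eqref{sys}, and call $\Gamma=x_0([0,\infty))$ the reference path. A \emph{gain} is a smooth bounded map $K:[0,\infty)\to\R^{k\times n}$. Let $\phi^K_{t,s}$ denote the flow of \eqref{sys} and \eqref{law} from time $s$ to time $t$. Note that $\phi^K_{t,s}(x_0(s))=x_0(t)$ for every $K$. We say that $K$ \emph{tracks locally with rate} $\lambda>0$ if there are $C_0\ge1$ and $r_0>0$ such that
\begin{equation}\label{local}
\|\phi^K_{t,s}(\xi)-x_0(t)\|\le C_0e^{-\lambda(t-s)}\|\xi-x_0(s)\|
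\end{equation}
for all $t\ge s\ge0$ and all $\xi\in M$ with $\|\xi-x_0(s)\|\le r_0$. It \emph{tracks almost globally} if in addition, for every $s\ge0$ and almost every $\xi\in M$, the left side of \eqref{local} tends to zero exponentially.

Let $x$ and $x'$ be closed-loop solutions on $[s,t]$ for piecewise continuous $K$ and $K'$. Gronwall's inequality gives
\begin{equation}\label{gron}
\|x(t)-x'(t)\|\le e^{\Lambda(t-s)}\Big(\|x(s)-x'(s)\|+\Lambda\int_s^t\|K-K'\|\,d\tau\Big).
\end{equation}
Here $\Lambda>0$ depends on bounds for $x,x',K,K'$ but not on $s$ or $t$. The same holds with the initial and final differences interchanged.

The next lemma is the usual linearization principle; see \cite{WuYiRa23} for an intrinsic treatment. It shows that only tangent directions matter. Let $A(t)$ and $B(t)$ be the derivatives of $X$ in $x$ and in $u$ at $(x_0(t),u_0(t))$.

\begin{lemma}\label{lem:lin}
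A gain $K$ tracks locally with some rate if and only if it stabilizes the tangent linearization, meaning that the solutions of $\dot w=(A-BK)w$ with $w(s)\in T_{x_0(s)}M$ decay exponentially, uniformly in $s$.
\end{lemma}
\begin{proof}
For necessity, differentiate \eqref{local} along curves in $M$ through $x_0(s)$. For sufficiency, choose $h$ such that $\|w(s+h)\|\le\|w(s)\|/4$ for all $s$ and all tangent solutions. Since $\overline\Gamma$ is compact in $M$, a small error $e=\xi-x_0(s)$ with $\xi\in M$ differs from its projection on $T_{x_0(s)}M$ by $O(\|e\|^2)$, uniformly in $s$. The first two derivatives of $\phi^K_{s+h,s}$ are bounded uniformly in $s$ on a ball of fixed radius about $x_0(s)$. So the error at time $s+h$ is at most $\|e\|/4+O(\|e\|^2)\le\|e\|/2$ for small $e$. Iterate, and use \eqref{gron} at intermediate times.
\end{proof}

We also quote the controllability theorem of Lobry and Bonnard; see \cite[Chapter 8]{AgSa04}.

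\begin{lemma}\label{lem:LB}
Let $M$ be connected and $X=f+\sum_iu_ig_i$. Suppose that $f$ is complete and has a dense set of recurrent points, and that the Lie algebra generated by $f,g_1,\dots,g_k$ spans every tangent space of $M$. Then $\mathcal R(\xi)=M$ for all $\xi\in M$.
\end{lemma}

\subsection{Steering by Rank-One Changes of the Gain}
\subsubsection{Theory}
We make three assumptions.
\begin{itemize}
\item[(A1)] A gain $K_0$ tracks locally, with constants $C_0,r_0,\lambda$ as in \eqref{local}.
\item[(A2)] For every $\xi\in M$, the distance between $\mathcal R(\xi)$ and $\Gamma$ is zero.
\item[(A3)] There is a smooth $W:M\to[1,\infty)$ with compact sublevel sets such that:
\begin{itemize}
\item[(a)] for every $\kappa>0$ there is $c>0$ with $dW(x)X(x,u)\le cW(x)$ whenever $x\in M$ and $\|u\|\le\kappa(1+\|x\|)$;
\item[(b)] there are $C_W,a>0$ with $W(\phi^{K_0}_{t,s}(\xi))\le C_We^{-a(t-s)}W(\xi)+C_W$ for all $\xi\in M$ and $t\ge s\ge0$.
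\end{itemize}
\end{itemize}
Assumption (A1) is the conclusion of the tracking theorem in \cite{Ch18}. Assumption (A2) is necessary for any controller whatever to track from every state. If $M$ is compact, (A3) holds with $W\equiv1$. In general, (b) asks only that distant states return to a bounded set, inside which the closed loop is arbitrary. By (a), every bounded piecewise continuous $K$ gives a forward complete closed loop on $M$, with
\begin{equation}\label{growth}
W(\phi^K_{t,s}(\xi))\le e^{c(t-s)}W(\xi),
\end{equation}
where $c$ depends only on a bound for $K$.

Assumption (A2) says nothing about arrival times or uniformity. Both follow from (A1) and the time invariance of the plant.

\begin{lemma}\label{lem:steer}
Assume (A1) and (A2). For every compact $D\subset M$ and $\epsilon>0$ there are $t_0,T,\bar v>0$ with the following property. For all $s\ge t_0$ and $\xi\in D$, some piecewise continuous control $v$ on $[s,s+T]$ with $\|v\|\le\bar v$ steers $\xi$ to within $\epsilon$ of $x_0(s+T)$.
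\end{lemma}
\begin{proof}
Say that a state is \emph{at phase} $\tau$ if it lies within $r_0$ of $x_0(\tau)$. To \emph{follow} for a duration $d$ from phase $\tau$ is to apply
\[
u=u_0(\tau+t')-K_0(\tau+t')(x-x_0(\tau+t')),\qquad 0\le t'\le d,
\]
where $t'$ is the elapsed time. Since \eqref{sys} is time-invariant, this can be started at any clock time. By (A1), it uses uniformly bounded inputs and ends within $C_0e^{-\lambda d}r_0$ of $x_0(\tau+d)$. Fix $h$ with $C_0e^{-\lambda h}\le1/2$. If $d\ge h$, the final state is at phase $\tau'$ for every $\tau'$ such that
\begin{equation}\label{jump}
\|x_0(\tau')-x_0(\tau+d)\|\le r_0/2.
\end{equation}
We build $v$ in three stages.

First, by (A2), each $\xi\in D$ can be steered to within $r_0/2$ of some $x_0(\tau)$. The same control brings a neighborhood of $\xi$ to phase $\tau$. By compactness, finitely many controls suffice to bring each point of $D$ to some phase $\tau\le\tau_*$, with $\tau_*$ fixed. Put $t_0=\tau_*+h$.

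Second, $x_0([t_0,\infty))$ is totally bounded. So there is $\sigma_*$ such that for every $s\ge t_0$ some $\sigma\in[t_0,\sigma_*]$ satisfies $\|x_0(s)-x_0(\sigma)\|\le r_0/2$. Follow for the duration $\sigma-\tau\in[h,\sigma_*]$. By \eqref{jump} the state is now at phase $s$. If the first stage began at time $s$, the clock now shows $s+\ell$, where the lag $\ell\geq 0$ has a bound $\ell_*$ independent of $s$ and $\xi$.

Third, $\dot x_0$ is bounded, so we can fix $d_0>0$ with $d_0\sup\|\dot x_0\|\le r_0/2$. After following for the duration $h$, we may advance the phase by any further amount up to $d_0$, by \eqref{jump}. At most $\lceil\ell_*/d_0\rceil$ repetitions remove the lag. Thus at some time $t\le s+T_1$, with $T_1$ independent of $s$ and $\xi$, the state is at phase $t$. Choose $T>T_1$ with $C_0e^{-\lambda(T-T_1)}r_0\le\epsilon$, and follow until time $s+T$.
\end{proof}

\begin{lemma}\label{lem:rank}
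Assume (A1)--(A3), and let $D\subset M$ be compact. There are $t_0,T,\kappa,\rho>0$ with the following property. For all $s\ge t_0$ and $\xi\in D$ there is a gain $G=G_{s,\xi}$, supported in $(s,s+T)$, with $\operatorname{rank}G(t)\le1$ and $\|G(t)\|\le\kappa$, such that
\[
\|\phi^{K_0+G}_{s+T,s}(\zeta)-x_0(s+T)\|\le r_0\qquad\text{for all }\zeta\in D\text{ with }\|\zeta-\xi\|\le\rho.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:steer} with $\epsilon=r_0/(4C_0)$. Given $s$ and $\xi$, let $v$ be the resulting control, $y$ its trajectory, and $e=y-x_0$. Let $s'\in[s,s+T]$ be the first time at which $\|e\|\le\epsilon$. On $[s,s')$ define
\[
p_1=\frac{u_0-K_0e-v}{\|e\|},\qquad p_2=\frac{e}{\|e\|},
\]
and let both vanish elsewhere. Then $\|p_2\|\le1$ and
\[
\|p_1\|\le\kappa:=(\sup\|u_0\|+\bar v)/\epsilon+\sup\|K_0\|.
\]
With $\bar G=p_1p_2^T$ we have $u_0-(K_0+\bar G)e=v$ on $[s,s')$. So the solution from $\xi$ for $K_0+\bar G$ equals $y$ up to time $s'$ and is governed by $K_0$ afterwards. By (A1), its error at time $s+T$ is at most $r_0/4$.

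By \eqref{growth}, all solutions that start in $D$, for gains within $\kappa$ of $K_0$, stay in one compact set for a time $T$. Hence \eqref{gron} applies to them with one constant $\Lambda$. Put $\rho=r_0e^{-\Lambda T}/4$. Cut off and mollify $p_1$ and $p_2$ to obtain smooth $\tilde p_1,\tilde p_2$, supported in $(s,s+T)$ and with the same bounds, such that $G=\tilde p_1\tilde p_2^T$ satisfies $\Lambda\int\|G-\bar G\|\le\rho$. By \eqref{gron}, the solution from $\zeta$ for $K_0+G$ ends within $r_0/2$ of the solution from $\xi$ for $K_0+\bar G$.
\end{proof}

\subsubsection{Application to the Rigid Body System}
The rigid body in \cite{Ch18} has three torques. We keep only one, about a body-fixed axis $b\in\R^3$:
\begin{equation}\label{rigid}
\dot R=R\hat\Omega,\qquad \MI\dot\Omega=\MI\Omega\times\Omega+bu,\qquad u\in\R.
\end{equation}
Here $(R,\Omega)\in M=\SO\times\R^3\subset\R^{3\times3}\times\R^3$, $\hat\Omega v=\Omega\times v$, and $\MI=\operatorname{diag}(I_1,I_2,I_3)$ is positive definite. Put $\beta=\MI^{-1}b$ and
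\[
a_1=\frac{I_2-I_3}{I_1},\qquad a_2=\frac{I_3-I_1}{I_2},\qquad a_3=\frac{I_1-I_2}{I_3}.
\]
Then $\dot\Omega=Q(\Omega,\Omega)+\beta u$, where $Q$ is the symmetric bilinear map with
\[
Q(\Omega,\Omega)=(a_1\Omega_2\Omega_3,\ a_2\Omega_3\Omega_1,\ a_3\Omega_1\Omega_2).
\]
Let $\cE=\Omega^T\MI\Omega/2$ be the kinetic energy. We assume that
\begin{equation}\label{generic}
I_2\text{ lies strictly between }I_1\text{ and }I_3,\quad I_1+I_2\ne I_3,\quad \beta_1\beta_2\beta_3\ne0,\quad a_3\beta_1^2\ne a_1\beta_3^2.
\end{equation}
Thus $e_3$ is the major or the minor axis, and the remaining conditions are generic. Controllability with one torque is classical \cite{Cr84,AgSa04}; we include the short verification.

\begin{lemma}\label{lem:rigid}
Under \eqref{generic}, the system \eqref{rigid} has $\mathcal R(\xi)=M$ for every $\xi$. In particular, (A2) holds.
\end{lemma}
\begin{proof}
The drift $f=(R\hat\Omega,Q(\Omega,\Omega))$ preserves the product of Haar and Lebesgue measure and the compact sublevel sets of $\cE$. So it is complete, and its recurrent points are dense by Poincar\'e's theorem. For constant $v,w\in\R^3$,
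\[
[(0,v),f]=(R\hat v,2Q(v,\Omega)),\qquad [(0,w),[(0,v),f]]=(0,2Q(v,w)).
\]
Hence the Lie algebra contains $(0,v)$ for $v=\beta$, $v=Q(\beta,\beta)$ and $v=2Q(\beta,Q(\beta,\beta))$. With $\sigma_i=\beta_i^2/a_i$, the $i$th components of these vectors are $\beta_i$ times
\[
1,\qquad \beta_1\beta_2\beta_3/\sigma_i,\qquad a_1a_2a_3(\sigma_1+\sigma_2+\sigma_3-\sigma_i).
\]
The $\sigma_i$ are distinct, because $\sigma_1\ne\sigma_3$ and $\sigma_2$ has the opposite sign to both. By the Vandermonde determinant the three vectors are independent. So the Lie algebra contains $(0,v)$ and $(R\hat v,2Q(v,\Omega))$ for all $v$, and Lemma \ref{lem:LB} applies.
\end{proof}

\subsection{Almost Global Tracking via Linear Feedback}
\subsubsection{Theory}
\begin{theorem}\label{thm:main}
Let the reference be bounded, and assume (A1), (A2) and, if $M$ is not compact, (A3). For every $\lambda'\in(0,\lambda)$ and $\eta\in(0,1)$ there are a gain $K$ and numbers $\alpha,\delta>0$ with the following properties.
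\begin{enumerate}
\item The difference $K(t)-K_0(t)$ has rank at most one, and it has a bound independent of $\lambda'$ and $\eta$. It vanishes outside intervals $[t_j,t_j+T]$, where $t_j=t_0+jL$, $j\ge0$, and $T/L\le\eta$.
\item The gain $K$ tracks locally with rate $\lambda'$, and all closed-loop solutions on $M$ are bounded in forward time.
\item Let $H_s(\xi)=\sup_{t\ge s}e^{\lambda'(t-s)}\|\phi^K_{t,s}(\xi)-x_0(t)\|$. For every compact $D\subset M$ there is $C_D$ such that
\[
\vol\{\xi\in D\mid H_s(\xi)>h\}\le C_Dh^{-\alpha}\qquad\text{for all }s\ge0,\ h\ge1.
\]
\item For every $s\ge0$, the set $E_s=\{\xi\in M\mid H_s(\xi)=\infty\}$ is closed and has Hausdorff dimension at most $m-\delta$.
\end{enumerate}
In particular, $K$ tracks almost globally.
\end{theorem}

\begin{proof}
\emph{Step 1: a finite family of maneuvers.} Increase $C_W$ so that the compact set $\cB=\{W\le2C_W\}$ contains all points of $M$ within $r_0$ of $\Gamma$. Apply Lemma \ref{lem:rank} to $\cB$ to obtain $t_0,T,\kappa,\rho$. Choose $\xi_1,\dots,\xi_N\in\cB$ so that the sets $\cB_i=\{\zeta\in\cB\mid\|\zeta-\xi_i\|\le\rho\}$ cover $\cB$.

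For gains within $\kappa$ of $K_0$, let $c$ be the constant in \eqref{growth}, and let $\Lambda$ be the constant in \eqref{gron} for solutions in $\{W\le2C_We^{cT}\}$. Put $r=r_0e^{-\Lambda T}$. None of these numbers depends on $\lambda'$ or $\eta$. Now choose $L\ge T/\eta$ so large that
\begin{equation}\label{L}
C_We^{cT-a(L-T)}\le\tfrac14,\qquad C_0e^{\Lambda T-\lambda(L-T)}\le e^{-\lambda'L}.
\end{equation}
Let $t_j=t_0+jL$ and
\[
U_j=\{\zeta\in M\mid\|\zeta-x_0(t_j)\|<r\}\subset\cB.
\]
Let $F_{j,i}$ be the flow from $t_j$ to $t_{j+1}$ for the gain $K_0+G_{t_j,\xi_i}$. For all $j$ and $i$,
\begin{align}
W(F_{j,i}(\zeta))&\le\tfrac14W(\zeta)+C_W&&(\zeta\in M),\label{P1}\\
\|F_{j,i}(\zeta)-x_0(t_{j+1})\|&\le e^{-\lambda'L}\|\zeta-x_0(t_j)\|&&(\zeta\in U_j),\label{P2}\\
F_{j,i}(\cB_i)&\subset U_{j+1}.\label{P3}
\end{align}
Indeed, \eqref{P1} follows from \eqref{growth}, (A3)(b) and \eqref{L}. If $\zeta\in U_j$, then by \eqref{gron} the error at time $t_j+T$ is at most $e^{\Lambda T}\|\zeta-x_0(t_j)\|<r_0$, so (A1) and \eqref{L} give \eqref{P2}. If $\zeta\in\cB_i$, that error is at most $r_0=e^{\Lambda T}r$ by Lemma \ref{lem:rank}, and the same estimate gives \eqref{P3}. In particular, $F_{j,i}(\cB)\subset\cB$ and $F_{j,i}(U_j)\subset U_{j+1}$.

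We shall take
\[
K=K_0+\sum_{j\ge0}G_{t_j,\xi_{i_j}}
\]
for a sequence of indices $i_j$. Statement 1 holds for any such sequence. Write $\phi=\phi^K$.

\emph{Step 2: the schedule.} Put $\theta=1-1/(2N)$. Suppose that $i_0,\dots,i_{j-1}$ have been chosen. They determine the flow up to time $t_j$, and hence the finite Borel measure
\[
\mu_j(Y)=\sum_{l=0}^j\theta^{\,l-j}\vol\{\xi\in\cB\mid\phi_{t_j,t_l}(\xi)\in Y\setminus U_j\},\qquad Y\subset\cB.
\]
Choose $i_j$ with $\mu_j(\cB_{i_j})\ge\mu_j(\cB)/N$. By \eqref{P2} and \eqref{P3}, a solution outside $U_{j+1}$ at time $t_{j+1}$ was outside $U_j\cup\cB_{i_j}$ at time $t_j$. Therefore
\[
\mu_{j+1}(\cB)\le\theta^{-1}\mu_j(\cB\setminus\cB_{i_j})+\vol\cB\le\frac{2N-2}{2N-1}\,\mu_j(\cB)+\vol\cB.
\]
Since $\mu_0(\cB)\le\vol\cB$, induction gives $\mu_j(\cB)\le(2N-1)\vol\cB$. Keeping a single term of the sum, we obtain
\begin{equation}\label{decay}
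\vol\{\xi\in\cB\mid\phi_{t_{l+q},t_l}(\xi)\notin U_{l+q}\}\le(2N-1)\,\theta^q\vol\cB\qquad(l,q\ge0).
\end{equation}

\emph{Step 3: arbitrary initial times and states.} Let $D\subset M$ be compact. From now on $C$ denotes constants that may depend on $D$ but not on $s$ or $q$. The first $t_j\ge s$ satisfies $t_j-s\le t_0+L$, and \eqref{P1} gives $W(x(t_{j+q}))\le4^{-q}W(x(t_j))+4C_W/3$. Together with \eqref{growth}, this shows that for every $s\geq 0$ there is an index $l$ with
\[
s\le t_l\le s+C,\qquad \phi_{t_l,s}(D)\subset\cB.
\]
On $[s,t_l]$ the solutions from $D$ stay in a compact set that does not depend on $s$. After $t_l$ they stay in $\{W\le2C_We^{cL}\}$. Let $\Lambda_1$ be the constant in \eqref{gron} for this last set; it does not depend on $D$. By \eqref{gron} and its reverse, $\phi_{t_l,s}|_D$ is bi-Lipschitz uniformly in $s$. Thus \eqref{decay} yields
\begin{equation}\label{decayD}
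\vol\{\xi\in D\mid\phi_{t_{l+q},s}(\xi)\notin U_{l+q}\}\le C\theta^q\qquad(q\ge0).
\end{equation}
Moreover, by \eqref{P2} and \eqref{gron}, a solution with $x(t_j)\in U_j$ satisfies
\begin{equation}\label{after}
\|x(t)-x_0(t)\|\le e^{(\Lambda_1+\lambda')L}e^{-\lambda'(t-t_j)}\|x(t_j)-x_0(t_j)\|\qquad(t\ge t_j).
\end{equation}

Take first $D=\cB$. The error grows by at most a fixed factor on $[s,t_l]$, so all initial errors below a fixed threshold lead to $x(t_l)\in U_l$. Then \eqref{after} gives local tracking with rate $\lambda'$. Boundedness was shown above, so statement 2 holds.

For general $D$, suppose that $\xi\in D$ and $\phi_{t_{l+q},s}(\xi)\in U_{l+q}$. The error is at most $C$ before $t_{l+q}$ and obeys \eqref{after} afterwards, so $H_s(\xi)\le Ce^{\lambda'Lq}$. With \eqref{decayD} this proves statement 3 for
\[
\alpha=\log(1/\theta)/(\lambda'L).
\]

\emph{Step 4: the exceptional set.} By \eqref{after}, $E_s$ is exactly the set of $\xi$ with $\phi_{t_j,s}(\xi)\notin U_j$ for all $t_j\ge s$. It is therefore closed. Let $D$ be compact, and apply Step 3 to the closed unit neighborhood $D'$ of $D$ in $M$. By \eqref{gron} there is $c_1\in(0,1]$ with the following property: two points of $D'$ at distance at most
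\[
\sigma_q=c_1e^{-\Lambda_1Lq}
\]
have images under $\phi_{t_{l+q+1},s}$ at distance at most $(1-e^{-\lambda'L})r$.

Let $\xi\in E_s\cap D$, and let $\zeta\in M$ satisfy $\|\zeta-\xi\|\le\sigma_q$. If $\phi_{t_{l+q},s}(\zeta)$ were in $U_{l+q}$, its error one period later would be less than $e^{-\lambda'L}r$. Then $\phi_{t_{l+q+1},s}(\xi)$ would be in $U_{l+q+1}$, which is impossible. By \eqref{decayD} for $D'$, the $\sigma_q$-neighborhood of $E_s\cap D$ in $M$ thus has volume at most $C\theta^q$.

The part of $M$ within $\sigma\le1$ of a point of $D$ has volume at least $\sigma^m/C$. Hence a maximal subset of $E_s\cap D$ with mutual distances greater than $2\sigma_q$ has at most $C\theta^q\sigma_q^{-m}=O(\sigma_q^{\delta-m})$ points, where
\[
\delta=\min\{1,\ \log(1/\theta)/(\Lambda_1L)\}.
\]
The balls of radius $2\sigma_q$ about these points cover $E_s\cap D$. Letting $q\to\infty$ shows that $E_s\cap D$ has dimension at most $m-\delta$. Since $\delta$ does not depend on $D$, statement 4 follows.
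\end{proof}

Call \eqref{sys} \emph{accessible} if every $\mathcal R(\xi)$ has nonempty interior in $M$.

\begin{corollary}\label{cor:iff}
Let $M$ be compact, the system accessible and the reference bounded. An almost globally tracking gain exists if and only if some gain stabilizes the tangent linearization and (A2) holds. Under the hypotheses of Lemma \ref{lem:LB}, the first condition alone is necessary and sufficient.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:lin} and Theorem \ref{thm:main}. Conversely, let $K$ track almost globally. It stabilizes the tangent linearization by Lemma \ref{lem:lin}. Each $\mathcal R(\xi)$ has positive volume, so it contains a point $\zeta$ with $\phi^K_{t,0}(\zeta)-x_0(t)\to0$. Since the plant is time-invariant, all the points $\phi^K_{t,0}(\zeta)$ belong to $\mathcal R(\xi)$, which gives (A2). The last assertion follows from Lemma \ref{lem:LB}.
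\end{proof}

The last case includes all bracket-generating control-affine systems with volume-preserving drift on compact connected manifolds. Examples are the controllable bilinear quantum systems on special unitary groups.

\begin{remark}
The set $E_s$ cannot be empty unless $M$ is contractible; compare \cite{BhBe00}. If it were empty, the increasing open sets $\phi_{t_j,s}^{-1}(U_j)$ would cover $M$. By \eqref{P2}, the flow would then deform every compact set into a coordinate ball, so all homotopy groups of $M$ would vanish. Assumption (A3) cannot be deleted either. The system $\dot x=x^3+u$ on $\R$ with $(x_0,u_0)=(0,0)$ satisfies (A1) and (A2), but for every gain all large initial states escape to infinity.
\end{remark}

\begin{remark}
The gain must in general vary with time, even for a constant reference. On the circle $x=(\cos\vartheta,\sin\vartheta)$, take an integer $J\ge3$ and
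\[
\dot\vartheta=u_1\cos J\vartheta+u_2\sin J\vartheta,\qquad x_0=(1,0),\quad u_0=0.
\]
Theorem \ref{thm:main} applies, with local law $u=(-\sin\vartheta,0)$. For a constant $K$,
\[
\dot\vartheta=\sin\tfrac\vartheta2\,\big\langle y(\vartheta),(\cos J\vartheta,\sin J\vartheta)\big\rangle,\qquad y(\vartheta)=-2K\big(-\sin\tfrac\vartheta2,\cos\tfrac\vartheta2\big)^T.
\]
If $K$ is singular, $y$ stays on a line through the origin. Otherwise its direction turns by less than $\pi$ on an interval of length $2\pi/J$. In both cases there are equilibria in $(0,2\pi/J)$ and in $(-2\pi/J,0)$. So no constant gain attracts more than the fraction $2/J$ of the circle.
\end{remark}

\subsubsection{Application to the Rigid Body System}
For \eqref{rigid}, take the steady spin
\begin{equation}\label{spin}
R_0(t)=R_0(0)\exp(t\omega\hat e_3),\qquad\Omega_0=\omega e_3,\qquad u_0=0,\qquad\omega\ne0.
\end{equation}
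Write $\Delta R=R-R_0$ and $\Delta\Omega=\Omega-\Omega_0$. As in \cite{Ch18}, define $z\in\R^3$ by $2\hat z=R_0^T\Delta R-\Delta R^TR_0$. This vector is linear in $\Delta R$ and bounded on $\SO$. Let $K_0$ be the gain of the law
\begin{equation}\label{K0}
u=-\epsilon\,b^T\Delta\Omega-\epsilon'\,k_R^Tz,\qquad\epsilon,\epsilon'>0,\quad k_R\in\R^3.
\end{equation}
The first term is the damping that Aeyels and Szafranski \cite{AeSz88} used for the angular velocity equations.

\begin{proposition}\label{prop:A1}
Under \eqref{generic}, the parameters in \eqref{K0} can be chosen so that (A1) holds for \eqref{spin}.
\end{proposition}
\begin{proof}
The tangent linearization is
\[
\dot z=Sz+\Delta\Omega,\qquad\Delta\dot\Omega=A_0\Delta\Omega+\beta u,
\]
where $Sz=z\times\Omega_0$ and $A_0w=\omega(a_1w_2,a_2w_1,0)$. Put $\nu^2=-a_1a_2\omega^2>0$, $A_\epsilon=A_0-\epsilon\beta b^T$ and
\[
y(\zeta)=\operatorname{adj}(\zeta I-A_0)\beta=\big(\zeta(\zeta\beta_1+\omega a_1\beta_2),\ \zeta(\zeta\beta_2+\omega a_2\beta_1),\ (\zeta^2+\nu^2)\beta_3\big).
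\]
The characteristic polynomial of $A_\epsilon$ is
\[
\chi(\zeta)=\zeta(\zeta^2+\nu^2)+\epsilon b^Ty(\zeta)=\zeta^3+\epsilon(b^T\beta)\zeta^2+(\nu^2+O(\epsilon))\zeta+\epsilon\nu^2b_3\beta_3,
\]
and $(\zeta I-A_\epsilon)y(\zeta)=\chi(\zeta)\beta$. Since $b^T\beta>b_3\beta_3>0$, the Routh--Hurwitz test shows that $A_\epsilon$ is Hurwitz for small $\epsilon>0$. Fix such an $\epsilon$. The closed-loop matrix is
\[
\begin{bmatrix}S&I\\-\epsilon'\beta k_R^T&A_\epsilon\end{bmatrix}.
\]
At $\epsilon'=0$, its only eigenvalues outside the open left half-plane are the simple eigenvalues $0,\pm i\omega$ of the skew-symmetric matrix $S$. Let $Sv=\zeta v$ with $\|v\|=1$. The corresponding right and left eigenvectors are $(v,0)$ and $(v^*,v^*(\zeta I-A_\epsilon)^{-1})$. So the derivative of this eigenvalue in $\epsilon'$ at zero is
\[
-\,v^*y(\zeta)\,k_R^Tv/\chi(\zeta).
\]
For $\zeta=0$ we have $v=e_3$ and $v^*y=\nu^2\beta_3\ne0$. For $\zeta=i\omega$ we have $v=(1,i,0)/\sqrt2$ and
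\[
v^*y=\frac{i\omega^2}{\sqrt2}\,(I_1+I_2-I_3)\Big(\frac{\beta_2}{I_1}+i\,\frac{\beta_1}{I_2}\Big)\ne0.
\]
The real number $k_R^Te_3$ and the complex number $k_R^T(1,i,0)$ can be assigned independently. Choose them so that both derivatives equal $-1$; by conjugation, so does the third. The matrix is then Hurwitz for small $\epsilon'>0$, and Lemma \ref{lem:lin} applies.
\end{proof}

\begin{proposition}\label{prop:A3}
Under \eqref{generic}, every law \eqref{K0} satisfies (A3) with $W=1+\cE$.
\end{proposition}
\begin{proof}
Part (a) follows from $\dot\cE=(b^T\Omega)u$. For (b), we first claim that there is $\gamma>0$ such that every free motion $w'=Q(w,w)$ of unit energy satisfies
\begin{equation}\label{obs}
\int_0^1(b^Tw)^2\,d\tau\ge3\gamma.
\end{equation}
By compactness it suffices to exclude $b^Tw\equiv0$ on $[0,1]$. A constant motion lies on a principal axis, where $b^Tw\ne0$. A nonconstant motion in the plane $b^\perp$ meets infinitely many lines through the origin, and $\|\MI w\|^2$ has a constant value $2c_2$ along it. The quadratic form $\sum_iI_i(I_i-c_2)w_i^2$ then vanishes on $b^\perp$, so it equals $(b^Tw)(d^Tw)$ for some $d$. As the form is diagonal, $d_i/b_i=-d_j/b_j$ for all $i\ne j$. This forces $d=0$ and $I_1=I_2=I_3$, a contradiction. The claim follows.

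Under \eqref{K0}, $u=-\epsilon b^T\Omega+O(1)$ uniformly in time and state. Suppose that $\varrho=\sqrt{\cE(s)}\ge1$, and put $w(\tau)=\Omega(s+\tau/\varrho)/\varrho$ for $\tau\in[0,1]$. This curve starts with unit energy, is uniformly bounded by \eqref{growth}, and solves $w'=Q(w,w)+O(1/\varrho)$. For large $\varrho$ it therefore satisfies \eqref{obs} with $2\gamma$ in place of $3\gamma$. So there is $\varrho_*\ge1$ such that $\varrho\ge\varrho_*$ implies
\[
\cE(s+1/\varrho)-\cE(s)=-\epsilon\varrho\int_0^1(b^Tw)^2\,d\tau+O(1)\le-\epsilon\gamma\varrho,
\]
and hence $\cE(s+1/\varrho)\le e^{-\epsilon\gamma/\varrho}\cE(s)$.

For any solution, let $s_0=s$. Put $s_{j+1}=s_j+\cE(s_j)^{-1/2}$ if $\cE(s_j)\ge\varrho_*^2$, and $s_{j+1}=s_j+1$ otherwise. By induction and \eqref{growth},
\[
\cE(s_j)\le\max\{e^{-\epsilon\gamma(s_j-s)}\cE(s),\ e^c(1+\varrho_*^2)\}.
\]
The steps are thus bounded away from zero, so $s_j\to\infty$. Each has length at most one, so $W$ grows by at most the factor $e^c$ within it. This proves (b) with $a=\epsilon\gamma$.
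\end{proof}

\begin{theorem}\label{thm:rigid}
Assume \eqref{generic}. For every steady spin \eqref{spin} there is a scalar feedback, linear in $(\Delta R,\Delta\Omega)$ with smooth bounded time-varying coefficients, under which the single-torque rigid body \eqref{rigid} tracks both attitude and angular velocity almost globally and exponentially. All conclusions of Theorem \ref{thm:main} hold.
\end{theorem}
\begin{proof}
Lemma \ref{lem:rigid} and Propositions \ref{prop:A1} and \ref{prop:A3} verify the assumptions of Theorem \ref{thm:main}.
\end{proof}

\subsection{Linear Tracking Controllers for the Quadcopter System}
The dynamically extended quadcopter model of \cite{Ch18} is
\begin{equation}\label{quad}
\dot R=R\hat\Omega,\qquad\dot\Omega=u,\qquad\ddot p=-ge_3+fRe_3,\qquad\ddot f=q,
\end{equation}
with position $p\in\R^3$, thrust $f\in\R$ and inputs $(u,q)\in\R^3\times\R$. This model does not constrain the sign of $f$. In this subsection the reference position may be unbounded, and $\Delta$ denotes the deviation from the reference.

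\begin{theorem}\label{thm:quad}
Consider a smooth reference for \eqref{quad} with $\Omega_0,u_0,f_0$ bounded. Suppose that $d(t)=R_0(t)e_3$ is periodic and that its values span $\R^3$. Then some gain, acting linearly on the Cartesian error of $(R,\Omega,p,\dot p,f,\dot f)$, tracks almost globally.
\end{theorem}
\begin{proof}
For the $(R,\Omega)$ subsystem, the law $\Delta u=-z-\Delta\Omega$ tracks every reference with bounded $\Omega_0$ and $u_0$ locally \cite[Section 2.3.2]{Ch18}. It gives $\dot\Omega=-\Omega+O(1)$, so (A3) holds with $W=1+\|\Omega\|^2$. Assumption (A2) holds because every smooth curve in $\SO$ is feasible. Use for $u$ the gain of Theorem \ref{thm:main}. For initial attitude states outside $E_s$ we then have $\|\Delta R(t)\|\le He^{-\lambda'(t-s)}$, where $H=H_s(R(s),\Omega(s))<\infty$.

The remaining error $y=(\Delta p,\Delta\dot p,\Delta f,\Delta\dot f)$ obeys
\begin{equation}\label{trans}
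\Delta\ddot p=\Delta f\,d(t)+(f_0+\Delta f)\Delta R\,e_3,\qquad\Delta\ddot f=\Delta q.
\end{equation}
Without the term in $\Delta R$ this is a periodic linear system, with adjoint equations
\[
\dot\psi_1=0,\qquad\dot\psi_2=-\psi_1,\qquad\dot\psi_3=-d^T\psi_2,\qquad\dot\psi_4=-\psi_3.
\]
If $\psi_4\equiv0$ on $[0,\infty)$, then $\psi_3\equiv0$ and $d(t)^T(\psi_2(0)-t\psi_1)\equiv0$. Comparing times one period apart gives $d^T\psi_1\equiv0$. Hence $\psi_1=0$, and then $\psi_2=0$. The controllability Gramian is therefore positive definite on some finite interval. By periodicity it is uniformly positive definite and bounded on all intervals of some fixed length. For such a system the weighted inverse Gramian feedback \cite[Chapter 14]{Ru96} is uniformly exponentially stabilizing, and here it is smooth and periodic. Use it for $\Delta q$.

Let the resulting transition matrix be bounded by $Ce^{-\mu(t-s)}$, where we may take $0<\mu<\lambda'$. The last term in the first equation of \eqref{trans} has norm at most $(|f_0|+\|y\|)He^{-\lambda'(t-s)}$. Variation of constants and Gronwall's inequality give
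\[
e^{\mu(t-s)}\|y(t)\|\le C\Big(\|y(s)\|+\frac{H\sup|f_0|}{\lambda'-\mu}\Big)e^{CH/\lambda'}.
\]
So the error decays exponentially from every state outside the null set $E_s\times\R^8$. Near the reference, $H$ is at most a constant times the initial attitude-state error, so the same estimate gives \eqref{local}.
\end{proof}

\begin{remark}
The reference simulated in \cite{Ch18} has
\[
d(t)=\big((\sin t-\cos^2t)\sin t,\ (1+\sin t)\cos t\sin t,\ \cos^2t\big).
\]
The values at $t=0,\pi/4,\pi/2$ are independent, so Theorem \ref{thm:quad} covers it. The theorem does not cover hovering.
\end{remark}

\section{Conclusion}
For a bounded reference whose path can be approached from every state, a locally tracking linear law in ambient coordinates can be made almost global by changing only its time-varying gain. This holds on every compact manifold, and on noncompact ones under the growth and dissipativity condition (A3). An arbitrarily small part of the exponential rate is lost, and the exceptional set has dimension less than that of the manifold. The result is an existence theorem: the gain depends on the model and on the whole reference, its schedule need not be periodic, and our constants allow long transients. It remains open whether periodic references admit periodic gains with these properties, and whether a linear law can stabilize the hovering quadcopter almost globally.

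\end{document}
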